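# Critical Regularity and the Noise Needed to Avoid Non-Optimal Stationary Points of Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the gradient method with Gaussian noise, steps $k^{-\alpha}$ and rejection of infeasible trial points, for a linear objective and polynomial inequality constraints. Let a stationary point satisfy the Mangasarian–Fromovitz and critical regularity conditions, and let its critical cone have dimension $d$. Almost surely the method does not converge to this point if the strong second-order necessary condition fails there and $\alpha<1/d$, or if the point is not a local minimizer and $\alpha<1/(d+1)$. Without critical regularity the second bound becomes $1/m$, where $m$ is the number of variables. Each bound is best possible whenever it is below $1/2$, the last one even for $d=1$. A penalty reformulation carries the results under critical regularity to arbitrary polynomial programs.

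**Key words:** Nonlinear programming, Second-order conditions, Critical regularity, Stochastic gradient method.

## 1 Introduction

Second-order necessary conditions serve to discard stationary points that are not optimal. The strongest of them requires the Hessian of the Lagrangian to be nonnegative on the whole critical cone for every multiplier. It holds at local minimizers under weak rank assumptions [1, 2, 12, 13]. Testing it, however, is NP-hard even for quadratic programs [14], and a second-order barrier method can converge to a point that violates it [7].

We ask whether random perturbations make a first-order method discard such points without any test, and how much perturbation is needed. For one simple method we obtain an answer that is governed by the rank conditions of the second-order theory.

Consider the problem (*NLP*):
$$f(y)\to\min,\qquad y\in C=\{y\in R^m\mid h_i(y)\le0,\ i\in I,\ \ h_i(y)=0,\ i\in I_0\},$$
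where $f$ and the finitely many $h_i$ are polynomials. Let $I(y)$ be the set of active inequalities, $L(y,\lambda)=f(y)+\langle\lambda,h(y)\rangle$ the Lagrangian, and $\Lambda(y)$ the set of Kuhn–Tucker multipliers. A point $y\in C$ is *stationary* if $\Lambda(y)\ne\varnothing$. Put
$$I^\oplus(y)=\{i\in I(y)\mid \lambda_i>0\text{ for some }\lambda\in\Lambda(y)\}.$$
The critical cone and the critical subspace are
$$D_C(y)=\{\bar y\mid\langle\nabla f(y),\bar y\rangle\le0,\ \ \langle\nabla h_i(y),\bar y\rangle\le0,\ i\in I(y),\ \ \langle\nabla h_i(y),\bar y\rangle=0,\ i\in I_0\},$$
$$S_C(y)=\{\bar y\mid\langle\nabla h_i(y),\bar y\rangle=0,\ i\in I_0\cup I(y)\}.$$

## 2 Problem Formulation

**Definition 1** [12]. Let $y^0$ be stationary.

1) The *strong second-order necessary condition* (SSONC) means that $\langle\bar y,\nabla^2_{yy}L(y^0,\lambda)\bar y\rangle\ge0$ for all $\lambda\in\Lambda(y^0)$ and $\bar y\in D_C(y^0)$.

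2) The *critical regularity condition* (CRC) means that $\{\nabla h_i(y),\ i\in I_0\cup I^\oplus(y^0)\}$ has constant rank near $y^0$.

Minchenko and Leschov [12] proved that a local minimizer with CRC satisfies SSONC. Their Lemmas 1, 2, 4 and 5 give two facts about any stationary point $y^0$.

- **(F1)** Some multiplier is positive on all of $I^\oplus(y^0)$.
- **(F2)** The cone $D_C(y^0)$ is defined by $\langle\nabla h_i(y^0),\bar y\rangle=0$ for $i\in I_0\cup I^\oplus(y^0)$ and $\langle\nabla h_i(y^0),\bar y\rangle\le0$ for the other active indices. Some vector of the cone makes all these inequalities strict.

Convergence theory usually delivers less than SSONC. The recent analysis of augmented Lagrangian methods in [2] gives nonnegativity on $S_C$. Noise is known to repel gradient methods from saddle points with negative curvature [15], and from nonsmooth or constrained saddles with negative curvature along an active manifold [3, 5, 16]. For (*NLP*) the latter assumption involves strict complementarity, which is removed in [18] for a class of sparse problems. Step-size thresholds for degenerate saddles in one variable are obtained in [11]. Simulated annealing finds global minimizers, but in general needs logarithmically slow cooling [8–10].

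Except in Corollary 1, we take the problem in the *standard form*
$$f(y)=\langle c,y\rangle,\qquad c\ne0,\qquad I_0=\varnothing .$$
The Mangasarian–Fromovitz condition (MFCQ) at $y$ then asks for a vector $\bar y$ with $\langle\nabla h_i(y),\bar y\rangle<0$ for all $i\in I(y)$.

Fix $y_1\in C$ and $\alpha\in(0,1)$. Let $\gamma_k=k^{-\alpha}$, and let $\xi_k$ be independent centered Gaussian vectors whose covariance is twice the identity. The method is
$$z_k=y_k-\gamma_k(\nabla f(y_k)+\xi_k),\qquad y_{k+1}=\begin{cases}z_k,&z_k\in C,\\ y_k,&z_k\notin C.\end{cases}\tag{1}$$
Write $d=\dim D_C(y^0)$ and $\sigma=\dim S_C(y^0)$, and consider four cases.

| Case | Rank assumption at $y^0$ | Defect of $y^0$ | $\nu$ |
|---|---|---|---|
| (a) | none | not a local minimizer | $m$ |
| (b) | CRC | not a local minimizer | $d+1$ |
| (c) | CRC, $\sigma\ge1$, and constant rank of $\{\nabla h_i(y),\ i\in I_0\cup I(y^0)\}$ near $y^0$ | not a local minimizer | $d+1-\frac{\sigma-1}{2}$ |
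| (d) | CRC | SSONC fails | $d$ |

Our goal is to prove that, under MFCQ, the method avoids $y^0$ when $\alpha<1/\nu$, and that this bound cannot be raised when $\nu>2$. Strict complementarity and uniqueness of multipliers are not assumed, and $\nu$ does not depend on the degrees of the polynomials.

## 3 Problem Solution

For a step $\gamma$ the trial point has density
$$p_\gamma(y,z)=(4\pi\gamma^2)^{-m/2}\exp\bigl(-|z-y+\gamma c|^2/4\gamma^2\bigr)\le\gamma^{-m}.$$
The kernel $e^{-f(y)/\gamma}p_\gamma(y,z)$ is a constant multiple of $e^{-(f(y)+f(z))/2\gamma}e^{-|z-y|^2/4\gamma^2}$, so it is symmetric and positive definite. Let $\mu=e^{-f/\gamma}dy$ on $C$. The transition operator $P$ of (1) is therefore self-adjoint on $L^2(\mu)$, and $0\le P\le1$. Its Dirichlet form is
$$\mathcal E(g)=\langle g,g-Pg\rangle_\mu=\tfrac12\eta(C),\qquad \eta(dy)=\mu(dy)\int_Cp_\gamma(y,z)(g(y)-g(z))^2dz .$$

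Below, $\varepsilon>0$ is a small rational number and $\Delta=\gamma^{1-\varepsilon}$. Estimates are meant for all sufficiently small $\gamma$. The constants in $\lesssim$ and the positive constants $\kappa$ may depend on the data and on $\varepsilon$. In an exponent, the constant in $O(\varepsilon)$ depends only on $m$. A quantity is *negligible* if it is smaller than every power of $\gamma$. We write $|A|$ for Lebesgue measure.

On a compact set where MFCQ holds, every point is the vertex of a feasible cone of fixed size. Hence, on such a set,
$$|C\cap B(y,\gamma)|\gtrsim\gamma^m.\tag{2}$$

**Definition 2.** For compact $A\subset C$ and integer $j$, let $A_j=\{y\in A\mid |f(y)-j\Delta|\le2\Delta\}$. Let $\tau_j$ be the least nonnegative constant such that
$$\int_{A_j}g^2d\mu\le\tau_j\,\mathcal E(g)$$
for all $g\in L^2(\mu)$ vanishing on $\{f<(j-2)\Delta\}$. We say that $A$ has *exit exponent* $\nu\ge1$ if $\sum_j\tau_j\lesssim\gamma^{-\nu-O(\varepsilon)}$ for every small rational $\varepsilon$.

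This property is preserved by finite unions and compact subsets.

**Lemma 1.** Let $A\subset C$ be compact, $\delta>0$ and $n<N$. Given $y_n=y$, let $T$ be the first index after $n$ with $f(y_T)>f(y)+\delta$. Then
$$\mathbb P(T\le N,\ y_T\in A)\le|A|\,N^2\gamma_N^{-m}e^{-\delta/\gamma_n}.$$

*Proof.* Put $b=f(y)+\delta$, $a=\gamma_N^{-m}e^{-\delta/\gamma_n}$ and $\phi_i=e^{(b-f)/\gamma_i}$. Symmetry gives $p_{\gamma_i}(y,\cdot)\le a\phi_i$ for $n\le i\le N$. Step $i$ preserves the measure $\phi_i\,dz$ on $C$, and $\phi_i\le\phi_{i+1}$ on $\{f\le b\}$.

By induction, the law of $y_{i+1}$ on the event $\{T>i\}$ consists of an atom at $y$ and a density at most $(i+1-n)a\phi_i$. Since $\phi_i\le1$ on $\{f>b\}$, summing over $i$ gives the bound. □

**Lemma 2.** Let MFCQ hold on a compact set $A$ with exit exponent $\nu$, and let $\alpha\nu<1$. Then almost surely $y_k\notin A$ for infinitely many $k$.

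*Proof.* Take $n$ large, $N=n+\lceil n^{1-\varepsilon}\rceil$ and $\gamma=\gamma_N$. Then $\Delta(\gamma_N^{-1}-\gamma_n^{-1})\lesssim1$. On $A_j$ the weights $\mu_i=e^{-(f-j\Delta)/\gamma_i}$, $n\le i\le N$, are therefore mutually comparable, and $\prod_i\sup_{A_j}(\mu_i/\mu_{i+1})\lesssim1$. Also $p_{\gamma_i}\gtrsim p_\gamma$, because $|tv+c|^2\le|v+c|^2+|c|^2$ for $t\in[0,1]$.

For $g$ supported in $A_j$, symmetry gives $\frac12\eta(A_j)\le\mathcal E(g)\le\eta(A_j)$. So for such $g$ the inequality in Definition 2 holds at each step $i$, up to a constant factor. Since $P\ge0$, the operator of step $i$ killed outside $A_j$ has norm at most $1-\kappa/(1+\tau_j)$ in $L^2(\mu_i)$.

Let $r_j=\lceil\gamma^{-2\varepsilon}(1+\tau_j)\rceil$. For small $\varepsilon$, the sum of $2r_j$ over the nonempty sets $A_j$ is less than $N-n$.

Let $n\le k\le N-2r_j$, and let $v_i(y)$ be the probability of staying in $A_j$ from time $i$ to time $k+2r_j$, given $y_i=y$. For $k\le i\le k+r_j$ the norm bound gives
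$$\int_{A_j}v_i\,dy\lesssim\exp(2\gamma^{-\varepsilon}-\kappa\gamma^{-2\varepsilon}).$$
By (2), each trial from a point of $A$ is accepted with probability at least $\kappa$. Conditioning on the first accepted trial gives
$$v_k(y)\le(1-\kappa)^{r_j}+r_j\gamma^{-m}\max_{k<i\le k+r_j}\int_{A_j}v_i\,dz,$$
which is negligible uniformly in $y$ and $j$.

Now start at $y\in A$ and choose $j$ with $|f(y)-j\Delta|\le\Delta/2$. Outside an event of negligible probability, the iterates leave $A_j$ within $2r_j$ steps, and by Lemma 1 they do so by leaving $A$ or entering $\{f<(j-2)\Delta\}$. In the second case we repeat the argument with a smaller $j$. There are $O(1/\Delta)$ stages, and they end before time $N$. Hence the probability of staying in $A$ from time $n$ onward tends to zero. □

We shall bound $\tau_j$ by joining points to lower levels, following the path method used for annealing in [9, 10]. All curves below lie in a fixed compact part of $C$ on which MFCQ holds. Let $\bar g(y)$ be the Lebesgue mean of $g$ over $C\cap B(y,\gamma)$. By (2) and Jensen's inequality, over such a compact part,
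$$\int(g-\bar g)^2d\mu\lesssim\mathcal E(g).\tag{3}$$

**Lemma 3.** Let a curve $\Gamma\subset C$ join $y$ to $y'$, with $f\le b+O(\gamma)$ on $\Gamma$. Let $\Gamma^\gamma$ be its $\gamma$-neighbourhood. Then
$$e^{-b/\gamma}|\bar g(y)-\bar g(y')|^2\lesssim\gamma^{-m-1}(\operatorname{len}\Gamma+\gamma)\,\eta(\Gamma^\gamma).$$

*Proof.* For $z,z'\in\Gamma$ with $|z-z'|\le3\gamma$, we have $p_\gamma\gtrsim\gamma^{-m}$ on $B(z,\gamma)\times B(z',\gamma)$. By (2),
$$|\bar g(z)-\bar g(z')|^2\lesssim\gamma^{-m}e^{b/\gamma}\eta(B(z,\gamma)).$$
Join $y$ to $y'$ by steps of length at most $3\gamma$ through distinct points of a maximal $\gamma$-separated subset of $\Gamma$. There are $O(1+\operatorname{len}\Gamma/\gamma)$ steps, and the balls have bounded overlap. Apply the Cauchy–Schwarz inequality. □

We use standard semialgebraic geometry [4]: finiteness and path connectedness of components, Hardt triviality, semialgebraic choice, and monotonicity and Puiseux expansions in one variable.

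We also use the following fact [17, Chapter 4]. In a semialgebraic family of compact sets, two points of one component of a member can be joined within it by a semialgebraic curve of uniformly bounded complexity. By Crofton's formula, the length of such a curve inside any ball of radius $\delta$ is $\lesssim\delta$. We call curves with this length property *tame*.

Let $F$ and the functions defining a set $K\subset R^n$ by inequalities be semialgebraic and $C^2$. Then $F$ takes finitely many values at its stationary points on $K$. Indeed, along a semialgebraic path of stationary points both the velocity and its negative satisfy the linearized constraints, so $F$ is constant on the path.

Let $X\subset K$ be compact and semialgebraic. Call $x\in X$ *terminal* if $F$ is constant on the component of $X\cap\{F\le F(x)\}$ that contains $x$. Terminal points are local minimizers on $X$. The local minimum values form a countable semialgebraic set, which is finite. Hence the terminal points form a compact semialgebraic set.

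**Lemma 4.** Let MFCQ hold on $X$. Let $A$ be a compact semialgebraic set without terminal points, contained in the interior of $X$ relative to $K$. Let $\Sigma$ be a nonempty finite set containing the stationary values of $F$ on $A$, and put
$$\ell(x)=\frac{\gamma^{1-2\varepsilon}}{\gamma+\operatorname{dist}(F(x),\Sigma)} .$$

(i) Every $x\in A$ is joined to a point where $F\le F(x)-5\Delta$ by a tame curve of length $\lesssim\ell(x)$ in $X\cap\{F\le F(x)+\gamma\}$.

(ii) Suppose also that one component of $X\cap\{\nabla F=0\}$ contains $0$ and all zeros of $\nabla F$ in $A$. Suppose that some $\bar x$ satisfies $\langle\bar x,\nabla^2F(0)\bar x\rangle<0$ and $t\bar x\in X$ for small $t\ge0$. Then the curve can be chosen so that, along it,
$$|\nabla F|\le\gamma^{-2\varepsilon}\bigl(|\nabla F(x)|+\sqrt\gamma\bigr).\tag{4}$$

*Proof.* Consider the points of $X\cap\bar B(x,\ell(x))$ where $F\le F(x)+\gamma$ and, for (ii), where (4) holds. It suffices to show that the component of this set containing $x$ has a point with $F\le F(x)-5\Delta$.

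The pairs $(x,\gamma)$ for which this fails form a semialgebraic set. If it contains pairs with arbitrarily small $\gamma$, it contains a semialgebraic arc $(x(\gamma),\gamma)$ with $x(\gamma)\to x^*\in A$ as $\gamma\to0$. We derive a contradiction.

Put $G(s)=|\nabla F(x(s))|$. If $\nabla F(x^*)\ne0$, then (4) holds on all of $X$ for small $\gamma$. If $\nabla F(x^*)=0$, then $G$ is nondecreasing for small $s$.

If $x^*$ is not stationary, MFCQ gives a direction that is feasible and uniformly descending near $x^*$. A segment of length $O(\Delta)=o(\ell)$ then gives the contradiction.

So let $x^*$ be stationary, and put $a(s)=F(x(s))-F(x^*)$. Then $\ell(x(\gamma))\ge\gamma^{1-2\varepsilon}/(\gamma+|a(\gamma)|)$. One of the following alternatives holds for all small $\gamma$.

*First alternative: $-\gamma\le a(\gamma)\le10\Delta$.* Here $\ell\to\infty$. Follow the arc to $x^*$; by monotonicity, $F$ rises by at most $\gamma$. Since $x^*$ is not terminal, a fixed path in $X\cap\{F\le F(x^*)\}$ leads on to a strictly lower level.

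For (ii) with $\nabla F(x^*)=0$, go instead from $x^*$ to $0$ within $X\cap\{\nabla F=0\}$, and then along $\bar x$ for a distance $O(\sqrt\Delta)$ until $F$ has dropped by $6\Delta$. On this route $|\nabla F|\le G(\gamma)+O(\sqrt\Delta)$, so (4) holds.

*Second alternative: $a(\gamma)>10\Delta$ or $a(\gamma)<-\gamma$.* Follow the arc until $F$ has dropped by $5\Delta$, moving towards $x^*$ if $a>0$ and away from it if $a<0$. Puiseux expansions give $|x'(s)|\lesssim1/s\lesssim|a'(s)/a(s)|$. The length travelled is therefore $\lesssim\Delta/|a(\gamma)|=o(\ell)$.

It remains to check (4) when $\nabla F(x^*)=0$. If $a>0$, then $G$ does not increase along the route. Let $a<0$. Since $|a(s)|\le G(s)\operatorname{len}x([0,s])$, the ratio $G(s)/|a(s)|$ tends to infinity as $s\to0$, and so is decreasing for small $s$. Along the route this gives
$$G\le G(\gamma)\bigl(1+5\Delta/|a(\gamma)|\bigr)\le(1+5\gamma^{-\varepsilon})G(\gamma).\qquad\square$$

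Now let CRC hold at $y^0$. Choose indices in $I^\oplus(y^0)$ whose gradients form a basis of the span of that family, and let $w$ be the vector of the corresponding functions $h_i$. Complete $w$ to smooth semialgebraic local coordinates $(x,w)$ centered at $y^0$. By (F2), $x\in R^d$. By CRC, $h_i=\psi_i(w)$ for every $i\in I^\oplus(y^0)$, with $\psi_i(0)=0$. Let $M=\{w=0\}$.

The next lemma is where CRC acts. It says that slow descent is possible only near $M$, an identification property in the spirit of [6].

**Lemma 5.** Let MFCQ and CRC hold at $y^0$. For every $y\in C$ near $y^0$ and every small $\delta>0$, a curve of length $\lesssim\delta$ in $C\cap\bar B(y,\delta)\cap\{f\le f(y)\}$ joins $y$ to a point $y'$ such that
$$y'\in M\qquad\text{or}\qquad f(y')\le f(y)-\kappa\delta .$$
If $y^0$ satisfies MFCQ and is not stationary, the same holds with $M=\varnothing$.

*Proof.* We claim that at points of $C\setminus M$ near $y^0$ the distance from $-c$ to the cone generated by the active gradients is at least some $2\kappa>0$.

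Otherwise there are $y^n\to y^0$ in $C\setminus M$ and $\lambda^n\ge0$, supported on $I(y^n)$, with $c+\sum\lambda_i^n\nabla h_i(y^n)\to0$. By MFCQ we may assume that $\lambda^n\to\lambda\in\Lambda(y^0)$. This settles the nonstationary case.

Under CRC we may also assume that $w(y^n)/|w(y^n)|\to\bar w\ne0$. Choose $v$ with $w'(y^0)v=\bar w$. For $i\in I^\oplus(y^0)$, dividing $\psi_i(w(y^n))\le0$ by $|w(y^n)|$ gives $\langle\nabla h_i(y^0),v\rangle\le0$, with equality when $\lambda_i>0$. Hence $\langle c,v\rangle=0$. The multiplier in (F1) now forces $\langle\nabla h_i(y^0),v\rangle=0$ for all $i\in I^\oplus(y^0)$. Thus $\bar w=0$, a contradiction.

By the claim and MFCQ, each point of $C\setminus M$ near $y^0$ has a feasible unit direction $v$ with $\langle c,v\rangle<-\kappa$. Let $y'$ minimize $f+\kappa|\cdot-y|$ over the component of $C\cap\bar B(y,\delta)\cap\{f\le f(y)\}$ containing $y$. If $y'\notin M$ and $|y'-y|<\delta$, a short step along $v$ lowers this function. So $y'\in M$ or $|y'-y|=\delta$, and in the second case $f(y')\le f(y)-\kappa\delta$. Join $y$ to $y'$ by a tame curve in the component. □

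**Lemma 6.** Let $X$ be a compact semialgebraic neighbourhood of $y^0$ in $C$ on which MFCQ holds, and let $y^0$ not be terminal for $f$ on $X$. Then some compact neighbourhood $A$ of $y^0$ in $C$ has exit exponent $m$. One can take the exponent $1$ if $y^0$ is not stationary, and $d+1$ if CRC holds at $y^0$.

*Proof.* Take $A$ small and semialgebraic. Let $g$ be as in Definition 2 and let $y\in A_j$. Then $\bar g=0$ wherever $f\le f(y)-5\Delta+O(\gamma)$. Lemmas 3 and 4(i) give
$$e^{-f(y)/\gamma}\bar g(y)^2\lesssim\gamma^{-m-1}\ell(y)\,\mathcal E(g).\tag{5}$$
Each point lies in at most five sets $A_j$. Since $f$ is linear and nonconstant, $\int_A\ell\lesssim\gamma^{1-2\varepsilon}\log(1/\gamma)$. Together with (3), this gives the exponent $m$.

For the other assertions, apply Lemma 5 with $\delta=5\Delta/\kappa$. By Lemma 3,
$$e^{-f(y)/\gamma}\bar g(y)^2\lesssim\gamma^{-m-1}\Delta\,\eta(B(y,2\delta))+e^{-f(y')/\gamma}\bar g(y')^2.\tag{6}$$
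The first term has integral $\lesssim(\Delta/\gamma)^{m+1}\mathcal E(g)$, so it contributes $\gamma^{-1-O(\varepsilon)}$ to $\sum\tau_j$. The second term vanishes unless $y'\in M$. This proves the nonstationary case.

If $y'\in M$, then $y$ lies in the tube $\Theta=\{y\in A\mid\operatorname{dist}(y,M)\le\delta\}$, and $|\Theta|\lesssim\Delta^{m-d}$. On $\Theta$ use (5) with $\ell\le\gamma^{-2\varepsilon}$. The contribution is $\gamma^{-d-1-O(\varepsilon)}$. □

To lower the exponent further, we replace a single curve by a bundle of its translates.

**Lemma 7.** Let MFCQ hold at $y^0$. In cases (c) and (d), some compact neighbourhood of $y^0$ in $C$ has the exit exponent $\nu$ given in the table.

*Proof.* We identify $x$ with $(x,0)\in M$ and work near $0$. Put $F(x)=f(x,0)$ and $K=\{x\mid(x,0)\in C\}$. The set $K$ is defined by the constraints in $I(y^0)\setminus I^\oplus(y^0)$, and satisfies MFCQ by (F2).

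For every multiplier, $F$ is the restriction of $L(\cdot,\lambda)$ to $M$. Thus $\nabla F(0)=0$, and $\nabla^2F(0)$ represents $\nabla^2_{yy}L(y^0,\lambda)$ on the span of $D_C(y^0)$. After shrinking the neighbourhood, we may take $\Sigma=\{F(0)\}$. We must estimate the second term of (6) for $y\in\Theta$ and $y'=x\in K$.

*A general estimate.* Fix a subspace $H\subset R^d$ of dimension $r\ge1$. Suppose that for each such $x$ we have:

- a tame curve $\Gamma$ starting at $x$;
- a number $\omega\in[\gamma,\sqrt\gamma]$;
- a ball $Z\subset H$ of radius $\gtrsim\omega$, lying within distance $O(\omega)$ of the origin.

Suppose that for each $\zeta\in Z$ the segment $[x,x+\zeta]$ and the curve $\Gamma+\zeta$ lie in $K\cap\{F\le F(x)+O(\gamma)\}$, and that $F\le F(x)-5\Delta+O(\gamma)$ at the end of $\Gamma+\zeta$. Apply Lemma 3 to both pieces and average over $\zeta$ uniform in $Z$:
$$e^{-F(x)/\gamma}\bar g(x)^2\lesssim\gamma^{-m-1}\int\bigl[\sqrt\gamma\,q_1(z)+(\operatorname{len}\Gamma+\gamma)\,q_2(z)\bigr]\eta(dz).$$
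Here $q_1(z)$ and $q_2(z)$ are the probabilities that the segment and the translated curve pass within $\gamma$ of $z$.

The part of $\Gamma$ in a ball of radius $O(\omega)$ is covered by $O(\omega/\gamma)$ balls of radius $\gamma$. Hence $q_2\lesssim(\gamma/\omega)^{r-1}$.

For the segment to pass near $z$, the vector $\zeta$ must lie in a cone of aperture $O(\gamma/(\gamma+|z-y'|))$. Since $|y-y'|\lesssim\Delta$,
$$q_1(z)\lesssim\Bigl(\frac{\Delta}{\Delta+|z-y|}\Bigr)^{r-1}.$$
Moreover, $q_1(z)=0$ unless $|z-y|\lesssim\sqrt\gamma$ and, in the coordinates $(x,w)$, the point $y$ lies within $O(\Delta)$ of $z+H$. The integral of the last bound over these $y$ is $\lesssim\Delta^{m-1}\sqrt\gamma$. So the segments contribute $\gamma^{-1-O(\varepsilon)}$ to each $\tau_j$.

Consequently, if $(\operatorname{len}\Gamma+\gamma)(\gamma/\omega)^{r-1}\lesssim J(y)$ for a measurable function $J$, then
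$$\sum_j\tau_j\lesssim\gamma^{-2-O(\varepsilon)}+\gamma^{-m-1}\int_\Theta J\,dy.\tag{7}$$

*Case (d), $d\ge2$.* Since SSONC fails, (F2) gives a strictly feasible direction $\bar x$ for $K$ at $0$ with $\langle\bar x,\nabla^2F(0)\bar x\rangle<0$. Thus Lemma 4(ii) applies near $0$; take its curve $\Gamma$. Let $Z_0$ be a small ball of strictly feasible directions around $\bar x$. Put
$$H=R^d,\qquad \gamma/\omega=\min\{1,\ \gamma^{-2\varepsilon}(|\nabla F(x)|+\sqrt\gamma)\},\qquad Z=\omega Z_0 .$$
Translation by $t\zeta$, with $t\in[0,1]$ and $\zeta\in Z$, preserves feasibility. By (4) it changes $F$ on $\Gamma$ by $O(\gamma)$.

We have $(\gamma/\omega)^{d-1}\le\gamma/\omega$, and $x$ is within $O(\Delta)$ of the $x$-coordinate $x_y$ of $y$. So we may take
$$J(y)=\gamma^{1-O(\varepsilon)}\,\frac{|\nabla F(x_y)|+\sqrt\gamma}{\gamma+|F(x_y)-F(0)|}.$$
On coordinate lines $F$ has a bounded number of intervals of monotonicity. Also, $F$ is strongly concave along $\bar x$, so the set $\{|F-F(0)|\le t\}$ has measure $\lesssim\sqrt t$. These facts give
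$$\int\frac{|\nabla F|\,dx}{\gamma+|F-F(0)|}\lesssim\log\frac1\gamma,\qquad\int\frac{\sqrt\gamma\,dx}{\gamma+|F-F(0)|}\lesssim1 .$$
Hence $\int_\Theta J\lesssim\gamma^{m-d+1-O(\varepsilon)}$, and (7) gives the exponent $d$.

*Case (d), $d=1$.* Near $0$ the set $K$ is a line or a half-line starting at $0$, and $F''<0$. Moving away from $0$ by $O(\Delta/(|x|+\sqrt\Delta))$ lowers $F$ by $5\Delta$. Lemma 3, applied directly to the second term of (6), gives
$$\sum_j\tau_j\lesssim\gamma^{-1-O(\varepsilon)}+\gamma^{-m-1}\Delta^m\log(1/\gamma).$$
This is the exponent $1$.

*Case (c).* First, $0$ is not a local minimizer of $F$ on $K$. To see this, take $y\in C$ near $y^0$ with $f(y)<f(y^0)$, and apply Lemma 5 with $\delta=|y-y^0|$. Stationarity gives $f\ge f(y^0)-O(\delta^2)$ on $C\cap\bar B(y^0,2\delta)$, which excludes the second alternative of that lemma. So $y'\in M$ and $f(y')<f(y^0)$. Lemma 4(i) therefore applies near $0$.

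Choose the coordinates so that they include functions $h_i$ whose gradients form a basis for all active gradients. By the constant rank assumption, the active constraints do not depend on the remaining $\sigma$ coordinates. Let $H$ be the subspace of these coordinates, and write $\nabla_HF$ for the partial gradient.

If $|\nabla_HF(x)|\ge\gamma^{1/2-\varepsilon}$, take $\Gamma=\{x\}$ and $\omega=\sqrt\gamma$. Let $Z$ have radius $\omega$ and center $-7\omega\nabla_HF(x)/|\nabla_HF(x)|$.

Otherwise follow the curve of Lemma 4(i). If it reaches a point where $|\nabla_HF|=\gamma^{1/2-\varepsilon}$, stop at the first such point and append a segment of length $7\sqrt\gamma$ along $-\nabla_HF$. On the resulting curve $|\nabla_HF|\lesssim\gamma^{1/2-\varepsilon}$. Take $\omega=\gamma^{1/2+\varepsilon}$, and let $Z$ have radius $\omega$ and center $0$.

In both situations Taylor's formula verifies the hypotheses of (7), with $J=\gamma^{(\sigma-1)/2-O(\varepsilon)}$. This gives the exponent $d+1-(\sigma-1)/2$, which is at least $2$. □

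**Theorem 1.** Let the problem be in standard form. Almost surely, the sequence (1) does not converge to any point that satisfies MFCQ and falls under one of the cases (a)–(d) with $\alpha\nu<1$.

In particular, almost surely a limit at which MFCQ and CRC hold satisfies SSONC if $\alpha d<1$, and is a local minimizer if $\alpha(d+1)<1$.

*Proof.* A point that is not a local minimizer is not terminal in any neighbourhood. By Lemmas 6, 7 and 2, each point described in the theorem has a neighbourhood in which, almost surely, the iterates do not eventually remain. Countably many of these neighbourhoods cover all such points. □

The next theorem does not require the sequence to converge.

**Theorem 2.** Let the problem be in standard form, with $C$ compact and MFCQ valid on $C$. Suppose that either $\alpha<1/m$, or every stationary point $y$ satisfies CRC and $\alpha(\dim D_C(y)+1)<1$. Then almost surely $f(y_k)$ converges and every limit point of $(y_k)$ is a local minimizer.

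*Proof.* Apply Lemma 1 with $A=C$, $N=2n$ and $\delta=\sqrt{\gamma_n}$. By the Borel–Cantelli lemma, almost surely $f(y_k)\le f(y_n)+\sqrt{\gamma_n}$ for all large $n$ and $n\le k\le2n$. Iterating gives $\sup_{k\ge n}f(y_k)\le f(y_n)+O(\sqrt{\gamma_n})$, so $f(y_k)$ converges.

By Lemma 6 with $X=C$, every compact set without terminal points has an exit exponent below $1/\alpha$. Apply Lemma 2 to the sets of points at distance at least $1/n$ from the terminal set, $n=1,2,\dots$ It follows that almost surely some limit point $y^*$ is terminal.

Since $y_{k+1}-y_k\to0$ almost surely, the set of limit points is connected. It therefore lies in the component of $C\cap\{f\le f(y^*)\}$ containing $y^*$, and all points of that component are terminal. □

For an arbitrary polynomial problem (*NLP*) and $\rho>0$, the usual $\ell_1$ penalty can be written in standard form with variables $(y,u,t)$:
$$t\to\min,\qquad f(y)+\rho\sum_iu_i\le t,\qquad h_i(y)\le u_i\ \ (i\in I\cup I_0),$$
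$$0\le u_i\ \ (i\in I),\qquad -h_i(y)\le u_i\ \ (i\in I_0).\tag{8}$$

**Corollary 1.** Apply the method to (8). Almost surely it does not converge to any point $(y^0,0,f(y^0))$ such that $y^0$ has a multiplier with $\|\lambda\|_\infty<\rho$ and falls, for (*NLP*), under case (b), (c) or (d) with $\alpha\nu<1$. MFCQ is not required for (*NLP*).

*Proof.* Problem (8) satisfies MFCQ everywhere, as one sees by increasing $u$ and $t$. Its multipliers at $(y^0,0,f(y^0))$ correspond to those $\lambda\in\Lambda(y^0)$ with $\|\lambda\|_\infty\le\rho$. By (F1) and convexity, one of these is positive on $I^\oplus(y^0)$ and has norm below $\rho$.

So all constraints of (8) admit a positive multiplier, except $h_i\le u_i$ for $i\in I\setminus I^\oplus(y^0)$. It follows that both ranks in the table increase by the constant $1+|I|+|I_0|$, and that the critical cone and subspace become $D_C(y^0)\times\{0\}$ and $S_C(y^0)\times\{0\}$.

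A point that is not a local minimizer remains so. Under CRC, the form $\nabla^2_{yy}L(y^0,\lambda)$ on $D_C(y^0)$ is given by the Hessian of $f$ on the manifold $\{h_i=0,\ i\in I_0\cup I^\oplus(y^0)\}$. It is independent of $\lambda$, so failure of SSONC is also preserved. Apply Theorem 1. □

We now show that the exponents cannot be improved. In each example a wide region of nearly constant objective value is connected to lower levels only through a thin neck.

**Theorem 3.** Fix one of the cases (a)–(d), and values of the dimensions entering its formula for which $\nu>2$. For every $\alpha\in(1/\nu,1/2)$ there is a problem in standard form, with $C$ compact and MFCQ valid on $C$, that has a stationary point $y^0$ of this case such that
$$\mathbb P(y_k\to y^0)>0\quad\text{for every }y_1\in C.$$
In case (a) one can take $\dim D_C(y^0)=1$.

*Proof.* Let $N$ be a large even integer, $q=N^2+1$ and $\varepsilon=1/N$. The variables $x,z,t$ are scalars, the objective is $t$, and $y^0=0$.

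In case (a), take $w\in R^{m-2}$ and the constraints
$$t\ge F:=x^q,\qquad \pm w_i\le t-F+x^N .$$
In cases (b) and (c), with $\sigma=1$ for (b), take $w\in R^{d-1}$ and
$$w_i\ge0\ \ (i\le d-\sigma),\qquad t\ge F:=x^q+\sum_iw_i^N+x^N\Bigl(\sum_{i\le d-\sigma}w_i+\sum_{i>d-\sigma}w_i^2\Bigr).$$
In case (d), take $w\in R^{d-2}$ and
$$z\ge0,\qquad\pm w_i\le z+x^N,\qquad t\ge F:=x^q+xz .$$
MFCQ holds everywhere. Add the constraint $|y|^2\le R^2$ with $0<R<1$. It preserves MFCQ when $R^2$ is not one of the finitely many stationary values of $|y|^2$.

The origin is stationary. It is not a local minimizer, because $q$ is odd. In (a) the critical cone is the $x$-axis. In the other cases only $t\ge F$ has a positive multiplier, so CRC holds and the critical cone has dimension $d$. In (b) and (c) the active gradients are independent and $\dim S_C(0)=\sigma$. In (d) the critical direction $(x,w,z,t)=(-1,0,1,0)$ violates SSONC.

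*Step 1: the neck.* Use $s=t-F\ge0$ as a coordinate in place of $t$. This change is bi-Lipschitz and preserves volume. Put $\theta=\gamma^{1/N}$ and $r=\gamma^{1/q}$, so that $\theta\le r^N$. Let $V=\gamma^2$ in case (d) and $V=\gamma$ otherwise.

Let $\chi(x)$ rise linearly from $0$ to $1$ on $[\theta,2\theta]$ in (a) and (d), and on $[-2r,-r]$ in (b) and (c), and be constant on either side. The *neck* is the part of $C$ where $\theta/2\le x\le3\theta$, respectively $-3r\le x\le-r/2$. Define
$$\Omega=\{y\in C\mid\chi>0,\ f\le\Delta\}.$$
We have $f\ge-2^q\gamma$ on $\{\chi>0\}$, and $\Omega$ shrinks to the origin as $\gamma\to0$.

Integrating $e^{-f/\gamma}$ over the cross-sections bounds the measure of the neck by a constant times

- $\gamma^{m-1}$ in (a);
- $\gamma(\gamma/r^N)^{d-\sigma+(\sigma-1)/2}$ in (b) and (c);
- $\gamma(\gamma/\theta)^{d-1}$ in (d).

The Lipschitz constant of $\chi$ is at most $1/\theta$. From a point of $\{\chi>0\}$ outside the neck, a step changes $\chi$ with negligible probability. Hence
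$$\mu(\text{neck})\lesssim V\gamma^{\nu-2-O(\varepsilon)},\qquad\mathcal E(\chi)\lesssim V\gamma^{\nu-O(\varepsilon)}.\tag{9}$$

*Step 2: an inequality of Nash type.* We claim that there is $b$, depending only on $m$, such that every $u\ge0$ supported in $\Omega$ with $\int u\,d\mu\le1$ satisfies
$$\int u^2d\mu\le\gamma^{-b\varepsilon}\bigl(\gamma^{-2}\mathcal E(u)+1/V\bigr).\tag{10}$$

We deform $\Omega$ into a box $Q$. In (b) and (c), multiply $(x,w,s)$ by a factor decreasing from $1$ to $\theta$. The image lies in
$$Q=\{|x|\le\theta,\ \ |w_i|\le\theta,\ \ w_i\ge0\ (i\le d-\sigma),\ \ 0\le s\le2\gamma\}.$$

In (a) and (d), first multiply all coordinates except $x$ by a factor decreasing from $1$ to $\theta^2$. After this, $s\le\gamma$, and also $z\le\gamma$ in (d). Moreover $|w_i|\le s+\theta^2x^N$ in (a), and $|w_i|\le z+\theta^2x^N$ in (d). Then move $x$ linearly to $r(1+x)$. Feasibility is kept because $\theta^2x^N\le\min(x,r)^N$. The image lies in
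$$Q=\{r\le x\le2r,\ \ |w_i|\le\theta,\ \ 0\le s\le\gamma,\ \ 0\le z\le\gamma\},$$
with $z$ omitted in (a).

In every case $Q\subset\Omega$, $|Q|\ge V\gamma^{O(\varepsilon)}$, and on $Q$ we have $\chi=1$ and $|f|\lesssim\gamma$. The deformation stays feasible, has bounded speed and raises $f$ by at most $O(\gamma)$. At each moment it is an affine map with determinant at least $\gamma^{O(\varepsilon)}$.

The points whose trajectories pass within $\gamma$ of a given point therefore form a set of measure at most $\gamma^{m-1-O(\varepsilon)}$. Integrating Lemma 3 and using (3), we get
$$\int u^2d\mu\le\gamma^{-O(\varepsilon)}\Bigl(\gamma^{-2}\mathcal E(u)+\int_Q\bar u^2dy\Bigr).$$
Within $Q$, apply the same argument to the motion from $y$ to $(y+y')/2$ with $y'$ fixed, and then exchange $y$ and $y'$. This gives
$$|Q|^{-1}\int_Q\int_Q|\bar u(y)-\bar u(y')|^2dy\,dy'\lesssim\gamma^{-2}\mathcal E(u).$$
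Finally, $\int_Q\bar u\,dy\lesssim\int u\,d\mu\le1$. So $\int_Q\bar u^2dy\lesssim\gamma^{-2}\mathcal E(u)+1/|Q|$, which proves (10).

*Step 3: survival.* A subscript $k$ now refers to the step $\gamma_k$. Start at a large time $n$ with the uniform law on $Q_n$, and kill the process as soon as $y_k\notin\Omega_k$. Let $u_k$ be the density of the surviving law with respect to $\mu_k$. Put $U_k=\int u_k^2d\mu_k$ and $E_k=\mathcal E_k(u_k)$. Since $0\le P_k\le1$ and $f\le\Delta_{k+1}$ on $\Omega_{k+1}$,
$$U_{k+1}\le(1+\delta_k)(U_k-E_k),\qquad\delta_k\lesssim\gamma_k^{-\varepsilon}/k.\tag{11}$$

Let $R_k=4\gamma_k^{-b\varepsilon}/V_k$, an increasing sequence. After enlarging $b$, we have $U_n\le R_n$. Suppose $U_k\ge R_k/2$. Then (10) gives $E_k\ge\frac12\gamma_k^{2+b\varepsilon}U_k\ge\delta_kU_k$, because $\alpha<1/2$ and $\varepsilon$ is small. So $U_{k+1}\le U_k$. If instead $U_k<R_k/2$, then $U_{k+1}\le R_k$. By induction, $U_k\le R_k$ for all $k\ge n$. Summing (11) now gives
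$$\sum_{l\le k<2l}E_k\le\gamma_l^{-O(\varepsilon)}/V_l\qquad(l\ge n).\tag{12}$$

The number $W_k=\int u_k\chi_k\,d\mu_k$ is a lower bound for the probability of surviving until time $k$, and $W_n=1$. The Cauchy–Schwarz inequality, for $\mathcal E_k$ and in $L^2(\mu_k)$, gives
$$W_k-W_{k+1}\le\sqrt{E_k\,\mathcal E_k(\chi_{k+1})}+\sqrt{U_k}\Bigl(\|\chi_k-\chi_{k+1}\|_{\mu_k}+\mu_k\{f>\Delta_{k+1}\}^{1/2}\Bigr).$$
The last term is negligible. The difference $\chi_k-\chi_{k+1}$ is $O(1/k)$ and is supported in the neck, and the energy bound in (9) also holds for $\chi_{k+1}$. By (9) and (12), the total loss over $l\le k<2l$ is at most
$$\gamma_l^{-O(\varepsilon)}\bigl(\sqrt{l\gamma_l^\nu}+\gamma_l^{(\nu-2)/2}\bigr).$$
Since $\alpha\nu>1$ and $\nu>2$, this is bounded by a negative power of $l$ when $N$ is large. Summing over $l=n,2n,4n,\dots$ gives $\inf_kW_k\ge1/2$ for large $n$.

So the process survives forever with positive probability, and survival implies $y_k\to0$. For any starting point, the law of $y_n$ dominates a positive multiple of the uniform law on $Q_n$, because the Gaussian kernel is bounded below on $C\times C$. This completes the proof. □

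## 4 Conclusions

For the method (1) and polynomial constraints satisfying MFCQ, critical regularity has an algorithmic meaning. Under CRC, a step exponent sufficient to discard a non-optimal stationary point is determined by the dimension of its critical cone. The bound is $1/d$ when SSONC fails and $1/(d+1)$ in general, and constant rank of all active gradients improves the latter to $2/(2d-\sigma+3)$ when $\sigma\ge1$. Without CRC the bound is $1/m$, even for a one-dimensional critical cone.

All four bounds are best possible when they are below $1/2$. We have not treated the endpoint $\alpha=1/\nu$, sharpness for $\nu\le2$, or the variant of the method that projects infeasible trial points instead of rejecting them.
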